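# Hiding Names from Uninformed Publishers: A Cubic Budget for Preregistered Analytics with Few Follow-ups

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

An analytics service with $n$ sampled clients can answer about $n^2$ queries on high-dimensional records before a well-informed publisher can identify a client. System designers have argued that such a budget is too pessimistic when the publisher has no auxiliary information. This paper quantifies that argument for preregistered analyses.

Our publisher knows only a prior, which the aggregator also knows. It registers $k$ fixed queries and a deterministic rule for choosing $\ell$ follow-up queries. Clients have high-entropy names of polylogarithmic length. We construct an aggregator that answers every query with constant error relative to the population, while multiplying the chance of guessing a sampled name by at most a fixed polynomial in $n$. It works whenever $k\ell\le n^3/\mathrm{polylog}\,n$ and $\ell\le n/\mathrm{polylog}\,n$, for every prior and for records of any dimension. An attack with polylogarithmically many follow-ups shows that the exponent three is optimal. The aggregator is trusted and computationally unbounded, and it is not differentially private.

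### Categories and Subject Descriptors

K.6.5 [**Management of Computing and Information Systems**]: Security and Protection

### Keywords

Web Analytics, Auxiliary Information, Query Budgets, Fingerprinting

## 1. INTRODUCTION

Website publishers want statistics about their audience, and the members of that audience do not want to be identified. Akkus et al. [1] designed a system that serves both interests by adding noise to aggregate answers. They chose not to enforce a privacy budget. One of their reasons was that differential privacy guards against arbitrary auxiliary information, which a typical publisher does not have.

It is not clear how much this argument is worth. Noise addition supports about $n^2$ queries on $n$ clients [4]. Fingerprinting attacks show that no mechanism does much better in high dimension [7, 13, 19]. These attacks, however, use auxiliary information: the attacker holds the records of the people it might accuse.

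At the other extreme, an uninformed publisher with only fixed queries can safely be given exponentially many answers (Section 6). But publishers also ask follow-up questions. A follow-up is evaluated on other members of the population, and their records may contain the information that the publisher lacks. Once there are enough follow-ups to spell out a name, the argument for fixed queries gives no protection.

The contributions of this paper concern this intermediate case. We state them here for constant error and for high-entropy names of polylogarithmic length.

- Our main result is an aggregator that protects the names of all sampled clients when $k\ell\le n^3/\mathrm{polylog}\,n$ and $\ell\le n/\mathrm{polylog}\,n$ (Theorem 1). It must know the prior and the deterministic query plan. The publisher may process the answers in any way. We know of no earlier mechanism that passes the quadratic limit in this setting.
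- If the publisher's final guess is also a known deterministic function of the answers, then neither a prior nor a separate limit on follow-ups is needed. About $n^3/r^3$ queries can be answered in each of $r\le\sqrt n$ rounds (Theorem 2).
- The exponent three is optimal in both results. For a suitable prior, a deterministic publisher with $n^3\,\mathrm{polylog}\,n$ fixed queries, and one follow-up per bit of a name, extracts a name from every accurate aggregator (Theorem 3).

Section 2 gives the model. Sections 3 and 4 describe the mechanism, and Section 5 states its guarantees and the attack. Section 6 compares budgets, Section 7 reviews earlier work, and Section 8 lists open problems. Proofs are in the appendix.

## 2. GOALS AND ASSUMPTIONS

### 2.1 Functionality Goals

A *population* is a distribution $D$ on a finite set $X$ of records. The size of $X$ is unrestricted. The aggregator receives $n$ independent records from $D$. A *query* is a function $q:X\to[0,1]$, and its true value is $q(D)=\mathbb E_{x\sim D}\,q(x)$.

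A *$(k,\ell)$-plan* consists of fixed queries $q_1,\dots,q_k$ and a deterministic rule that chooses each of $\ell$ follow-up queries from all preceding answers. A *transcript* is a pair $(y,a)\in[0,1]^k\times[0,1]^\ell$ of answers. It determines which follow-ups were asked. It is *$\alpha$-accurate* if every answer is within $\alpha$ of the true value of its query.

### 2.2 User Privacy Goals

Each record $x$ has a *name* $u(x)\in\{0,1\}^b$, which may be correlated with the rest of the record in any way. We fix a family of subsets of $\{0,1\}^b$, called *guesses*. A population is *$h$-diverse* if each guess contains $u(x)$ with probability at most $2^{-h}$.

The basic case is that of *exact guesses*, which are single names. Diversity then means that names have min-entropy at least $h$. Other families describe partial names, or predicates on names that isolate a client.

A *decoder* is a randomized map from transcripts to guesses. *Exposure* occurs if the guess contains the name of any of the $n$ sampled clients. Our goal is to make exposure unlikely. Using only a few clients and sacrificing their names does not meet this goal.

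### 2.3 Non-goals

We do not provide differential privacy, and we do not protect against a publisher that already holds a client's record. We do not seek computational efficiency. Unlike [1], we do not hide records from the aggregator.

### 2.4 Trust Assumptions

Clients report truthfully, and the aggregator is trusted.

The population is drawn from a prior $\pi$ that both parties know. The publisher has no other information about the population or the sample. This is Elder's model of symmetric information [11].

The publisher registers its plan before any answer is released. This extends the approval of query lists in [1] to future queries. The publisher need not register its decoder, and it may choose the decoder with full knowledge of the aggregator's algorithm.

## 3. MECHANISM OVERVIEW

By the minimax theorem, it suffices to defeat one known randomized decoder. Such a decoder assigns to each transcript a small list of *suspects*, the names it matches with noticeable probability. The aggregator looks for an accurate transcript whose list contains no sampled name. Three observations make this possible.

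First, the answers to the fixed queries can be chosen so that only about $\ell$ sampled names are suspects, however the follow-ups are answered. The true values have this property, and the aggregator can test it without knowing them.

Second, these few clients can be exchanged for people outside the sample. For almost every sample, a nearby sample produces transcripts whose suspects avoid the real sample entirely. The aggregator does not have the nearby sample. Because the answers are noisy, however, it can reproduce such a transcript by chance, with probability roughly $\exp(-k\ell/n^2)$.

Third, a held-out half of the sample can privately select an accurate transcript from $\exp(\Omega(n))$ candidates. The search therefore succeeds when $k\ell/n^2$ is well below $n$.

## 4. DESIGN DETAILS

### 4.1 Background

We write $\log$ for the base-two logarithm. The accuracy $\alpha\in(0,1/4]$ is fixed, implicit constants may depend on $\alpha$, and $n$ is sufficiently large. Besides the usual scalar tail bounds, we use three facts.

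**Fact 1 (Gaussian shift).** If $G$ is a standard Gaussian vector, then for every vector $\delta$ and measurable set $A$,
$$\Pr[G\in A]\ \ge\ e^{-\|\delta\|_2^2}\,\Pr[G+\delta\in A]^2 .$$
This follows from Cauchy–Schwarz, because the likelihood ratio has second moment $e^{\|\delta\|_2^2}$.

**Fact 2 (Matrix Chernoff bound [21]).** Let $Y_i$ be independent positive semidefinite $k\times k$ matrices with $\|Y_i\|\le R$ and $\sum_i\mathbb E Y_i=I$. Then $\frac12I\preceq\sum_iY_i\preceq\frac32I$, except with probability at most $2ke^{-1/(12R)}$.

**Fact 3 (Exponential mechanism [15]).** Suppose that each member of a finite set $\mathcal C$ has a score that changes by at most $1/m$ when one record changes. Select a member with probability proportional to $\exp(-m\cdot\mathrm{score}/2)$. Changing one record then changes each selection probability by a factor of at most $e$. The selected score exceeds the minimum by more than $t$ with probability at most $|\mathcal C|e^{-mt/2}$.

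### 4.2 Parameters and Suspects

Let $\Gamma\subset[0,1]$ be a grid of size $O(1)$ that contains $0$ and comes within $\alpha/8$ of every point of $[0,1]$. All answers lie in $\Gamma$. Put
$$m=\lfloor n/2\rfloor,\qquad s=\left\lceil\frac{\ell\log|\Gamma|}{\log n}\right\rceil,\qquad \sigma=\frac{\alpha}{40\sqrt{\ln n}} .$$

The aggregator splits its records into a working sample $S$ and a validation sample $V$, each of size $m$. For the $i$th record of $S$, let $u_i$ be its name and let $x_i\in[0,1]^k$ be its vector of values on the fixed queries.

Fix a decoder. The suspect list $\Lambda(y,a)$ consists of the names that lie in the decoder's guess on $(y,a)$ with probability at least $n^42^{-h}$. By Markov's inequality, every $h$-diverse population satisfies
$$\Pr_{x\sim D}[u(x)\in\Lambda(y,a)]\le n^{-4}. \tag{1}$$

### 4.3 Proposing Answers

Let $W\in\mathbb R^k$, and let $U$ be a sequence of $m$ names. Define $\Phi(W,U)$ as the lexicographically first $y\in\Gamma^k$ such that

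1. $\|y-W\|_\infty\le\alpha/2$, and
2. for every $a\in\Gamma^\ell$, at most $s$ entries of $U$ lie in $\Lambda(y,a)$.

If there is no such $y$, let $\Phi(W,U)=0$.

The *proposal distribution* $R_S$ is sampled as follows.

1. Choose $E$ uniformly among the subsets of $[m]$ of size at most $s$.
2. For $i\notin E$, set $U_i=u_i$ and draw a weight $\gamma_i\sim N(1,1)$.
3. For $i\in E$, draw $U_i$ uniformly from $\{0,1\}^b$, and draw $\gamma_i$ uniformly from the multiples of $1/n$ in $[-n,n]$.
4. Draw $Z\sim N(0,I_k)$, set $W=\frac1m\sum_i\gamma_ix_i+\sigma Z$, and return $\Phi(W,U)$.

The random weights make the cost of exchanging $s$ clients linear in $s$. With the noise $\sigma Z$ alone, our bound would be quadratic in $s$.

### 4.4 Selecting a Transcript

The aggregator draws $N=\lceil e^{\alpha^2m/1000}\rceil$ independent proposals. The candidate set $\mathcal C$ consists of all pairs $(y,a)$ such that $y$ is a proposal, $a\in\Gamma^\ell$, and $\Lambda(y,a)$ contains no name from $S$.

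The score of a candidate is the largest difference between one of its $k+\ell$ answers and the mean of the corresponding query on $V$. The aggregator selects a candidate as in Fact 3 and answers accordingly. If $\mathcal C$ is empty, it answers every query with $0$.

## 5. ANALYSIS

### 5.1 Data Aggregator

**THEOREM 1.** *For every $\alpha\in(0,1/4]$ there is $c>0$ such that the following holds for all large $n$. Suppose that $\ell,b\ge\log n$ and*
$$k\ell\le \frac{c\,n^3}{\log^2n},\qquad \ell b\le c\,n\log n .$$
*For every $(k,\ell)$-plan, every family of guesses, and every prior $\pi$ on $h$-diverse populations, there is an aggregator with two properties.*

1. *On every $h$-diverse population, its transcript is $\alpha$-accurate with probability at least $1-1/n$.*
2. *When $D\sim\pi$, every decoder achieves exposure with probability at most $n^52^{-h}$.*

A blind guess can succeed with probability about $n2^{-h}$. In this sense the whole transcript is worth at most $O(\log n)$ bits toward naming a client. The proof is in Appendices A and B.

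The same exchange argument limits deterministic attacks with many follow-ups. An *$r$-round deterministic publisher* asks $r$ batches of at most $k$ queries each and then makes one exact guess. Each batch, and the guess, is a fixed function of the preceding answers.

**THEOREM 2.** *For every $\alpha\in(0,1/4]$ there is $c>0$ such that the following holds for all large $n$. Let $r\le\sqrt n$ and $k\le c\,n^3/(r^3\log n)$. For every $r$-round deterministic publisher there is an aggregator that, on every $h$-diverse population, is $\alpha$-accurate and avoids exposure with probability at least $1-1/n-n^22^{-h}$.*

Theorem 2 defeats only the given publisher's guess. It does not say that other decoders learn little. The proof is in Appendix C.

### 5.2 Publisher

**THEOREM 3.** *Let $b\ge3\log n$ and $k=10^8n^3b^3$. There are a prior under which names are always uniform on $\{0,1\}^b$, a $(k,b)$-plan, and a deterministic decoder making one exact guess, with the following property. Against every aggregator, with probability $1-o(1)$, either some answer has error greater than $1/4$ or the guess is a sampled name. The aggregator may know the prior, the plan and the decoder.*

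The construction distributes a fingerprinting code [20] among the members of the population. Each member can check a small random part of the answers, much as clients perform occasional audits in [1].

**The population.** Let $Q=100n$. Independently for each attribute $t\in[k]$, draw

- a bias $p_t$ uniformly from $[0,1]$;
- independent bits $\xi_{v,t}\sim\mathrm{Bernoulli}(p_t)$ for all names $v\in\{0,1\}^b$;
- an auditing class $\kappa_t$ uniformly from $[Q]$.

A client has a uniform name $v$ and an independent uniform class $j\in[Q]$. Its record contains $v$, $j$ and the row $(\xi_{v,t})_t$. For each $t$ with $\kappa_t=j$, it also contains the index $t$ and the whole column $(\xi_{v',t})_{v'}$.

**The fixed queries.** Query $t$ asks for the client's own bit $\xi_{v,t}$. Its true value is the column mean $\mu_t$.

**The follow-ups.** Given the answers $y$, a client of class $j$ can compute, for every name $v$,
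$$F_j(v)=\sum_{t:\,\kappa_t=j}(2y_t-1)(\xi_{v,t}-\mu_t).$$
Put $T=k/(16nQ)$ and $\zeta=T/(8b)$. The publisher builds a name one bit at a time. When it holds a prefix $\omega$ of length $i$, it asks for the fraction of clients for whom
$$\max_{v\text{ extending }\omega0}F_j(v)\ \ge\ T-(2i+1)\zeta . \tag{2}$$
It appends $0$ if the answer is at least $1/2$, and $1$ otherwise. Its guess is the final string. Appendix D analyzes this attack.

For $b=\lceil3\log n\rceil$, the publisher can instead ask (2) for all of the fewer than $2n^3$ prefixes in one batch. So Theorem 2 is tight up to logarithmic factors already for two rounds.

## 6. COMPARISON OF BUDGETS

We first record the elementary defense for very few follow-ups. Draw $D'$ from the posterior given $S$, and answer the fixed queries with their rounded values under $D'$. Answer the follow-ups with rounded means on $V$.

The pairs $(D',S)$ and $(D,S)$ have the same distribution. Hoeffding's inequality therefore gives accuracy with high probability under the prior when $\log k+\ell\le cn$. For each fixed $a$, the guess on $(y,a)$ causes exposure with probability at most $n2^{-h}$. Total exposure is thus at most $|\Gamma|^\ell n2^{-h}$. This bound is vacuous once $\ell\ge h$.

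Table 1 takes exact guesses and uniform names with $b=h=\lceil10\log n\rceil$. It shows how many fixed queries can be answered with vanishing failure and exposure probabilities, for the worst prior and plan.

**Table 1: Budgets for constant error.**

| Publisher knows | Follow-ups | Fixed queries | Source |
|---|---|---|---|
| The population | $\ell\le n$ | $n^{2\pm o(1)}$ | [4, 7, 13] |
| The prior | $\ell\le c\log n$ | $2^{\Theta(n)}$ | Posterior sampling |
| The prior | $b\le\ell\le n^{o(1)}$ | $n^{3\pm o(1)}$ | Theorems 1 and 3 |
| The prior | $\ell=n^{\beta}$, $0<\beta<1$ | Between $n^{3-\beta-o(1)}$ and $n^{3+o(1)}$ | Theorems 1 and 3 |

## 7. RELATED WORK

Our question comes from Akkus et al. [1]. Privacy against attackers with limited knowledge has been formalized in several ways [3, 5, 14]. Our exposure criterion is close to predicate singling out [8] and to reconstruction robustness [2], but it is restricted to names and to attackers who know only the prior.

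Fingerprinting codes [6, 20] underlie the quadratic lower bounds for private query release [7] and for adaptive data analysis [13, 19]. Dwork et al. [10] reduce the attacker's knowledge to the target's record and one reference record. Theorem 3 uses the standard correlation argument of this literature, in its Beta-prior form [18], and places the tracing information inside the population. Private multiplicative weights [12] answers many more than $n^2$ queries, but requires records of fewer than about $n^2$ bits.

Elder [11] introduced the common-prior model and attacked the accuracy of mechanisms based on posterior means. Nissim, Stemmer and Tsfadia [16] attacked efficient mechanisms in a similar model using public-key cryptography. Both works ask when accuracy becomes impossible, whereas we ask what accurate answers must reveal.

Releasing a posterior sample goes back to work on synthetic data [17]. Our validation step uses the exponential mechanism [15] and the union bound over short transcripts from [9]. The pruning in Appendix A is the familiar argument that a dense graph contains a subgraph of large minimum degree.

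## 8. CONCLUSION & FUTURE WORK

For preregistered plans with few follow-ups, the absence of auxiliary information raises the budget for protecting short names from $n^2$ to $n^3$, up to subpolynomial factors. Once the follow-ups can spell out a name, it does not remove the need for a budget.

We have not shown that the dependence on $\ell$ in Theorem 1 is optimal. Nor do we know whether the quadratic limit can be passed when the publisher chooses its follow-ups using secret randomness. Efficient and distributed versions of the mechanism also remain open.

## APPENDIX

## A. EXCHANGING SUSPECTS

**LEMMA 1.** *Let $D$ be a distribution on a finite set $X$, let $s\ge1$, and let $w>0$. For each $S\in X^m$, let $P_S$ be a distribution on outcomes. To each outcome $z$ assign a set $L(z)\subseteq X$ with $D(L(z))\le w$. Let $\mathcal A$ be a set of outcomes. Suppose that $\mathcal B\subseteq X^m$ has $D^m(\mathcal B)>2smw$, and that every $S\in\mathcal B$ satisfies*
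$$P_S\{z\in\mathcal A:\text{ at most }s\text{ entries of }S\text{ lie in }L(z)\}\ge\tfrac12 .$$
*Then there are $S',S\in\mathcal B$, differing in at most $s$ positions, such that*
$$P_{S'}\{z\in\mathcal A:\text{ no entry of }S\text{ lies in }L(z)\}\ge\frac1{4(m+1)^s}.$$

PROOF. A *line* in $X^m$ is obtained by fixing all coordinates but one. The *density* of a set in a line is the $D$-measure of the values of the free coordinate that give points of the set.

Start with $\mathcal B$. While some line meets the current set with density at most $2sw$, delete all points on that line. Each line is used at most once, so the lines in any one direction remove measure at most $2sw$. A nonempty set $\mathcal B^*$ therefore remains. It has density greater than $2sw$ in every line that meets it.

Fix $S'\in\mathcal B^*$. For each $E\subseteq[m]$ with $|E|\le s$, generate $S^E$ from $S'$ by resampling the coordinates in $E$ one at a time. Each is drawn from $D$ conditioned on staying in $\mathcal B^*$. A new entry falls in any fixed set of measure at most $w$ with probability at most $1/(2s)$.

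Draw $z\sim P_{S'}$ independently, and let $E(z)$ be the set of positions at which $S'$ meets $L(z)$. With probability at least $1/2$, we have $z\in\mathcal A$ and $|E(z)|\le s$. Given such a $z$, the sample $S^{E(z)}$ avoids $L(z)$ with probability at least $1/2$. Hence
$$\sum_{|E|\le s}\Pr[z\in\mathcal A\text{ and }S^E\text{ avoids }L(z)]\ge\tfrac14 .$$
The sum has at most $(m+1)^s$ terms, so some value of some $S^E$ is the required $S$. □

## B. PROOF OF THEOREM 1

Fix a decoder and an $h$-diverse population $D$. We analyze the mechanism of Section 4, and remove its dependence on the decoder at the end. Note that $k\le n^3$, $\ell\le cn$ and $s=O(\ell/\log n)$.

Let $\mu\in[0,1]^k$ be the vector of true values of the fixed queries, and let $y^*$ be its rounding to $\Gamma^k$. For $y\in\Gamma^k$, let $a^*(y)$ be obtained by answering each successive follow-up with its rounded true value. Define
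$$\mathrm{Good}(S)=\{y:\ \|y-\mu\|_\infty\le3\alpha/4,\ \text{and no name from }S\text{ lies in }\Lambda(y,a^*(y))\}.$$

### B.1 Typical Samples

Let $\Sigma_S=\sum_ix_ix_i^\top$, $\rho=200k\ln n$ and $H=\mathbb E\,\Sigma_S+\rho I$. Call $S$ *typical* if

- (a) $\|\frac1m\sum_ix_i-\mu\|_\infty\le\alpha/8$;
- (b) for every $a\in\Gamma^\ell$, at most $s$ entries of $S$ have names in $\Lambda(y^*,a)$;
- (c) $\frac12H\preceq\Sigma_S+\rho I\preceq\frac32H$.

Condition (a) fails with probability $e^{-\Omega(n)}$, by Hoeffding's inequality. The vector $y^*$ does not depend on $S$, so (1) shows that (b) fails with probability at most
$$|\Gamma|^\ell(mn^{-4})^{s+1}\le n^{s}n^{-3(s+1)}\le n^{-3}.$$
For (c), apply Fact 2 to $Y_i=H^{-1/2}(x_ix_i^\top+\frac\rho mI)H^{-1/2}$. These matrices have norm at most $k/\rho+1/m\le1/(100\ln n)$, so (c) fails with probability at most $2kn^{-8}$.

Thus $S$ is typical except with probability $O(n^{-3})$.

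### B.2 Good Proposals

**LEMMA 2.** *Let $\mathcal B$ be the set of typical $S$ with $R_S(\mathrm{Good}(S))<e^{-\alpha^2m/2000}$. If $c$ is small enough, then $D^m(\mathcal B)\le2smn^{-4}$.*

PROOF. Suppose not. We will find a member of $\mathcal B$ that violates its defining inequality.

*Step 1: finding a nearby sample.* Let $P_S$ be the distribution of $(y,\gamma)$ when the proposal procedure is run with $E=\emptyset$. Let $\mathcal A$ be the set of outcomes with $\|y-\mu\|_\infty\le3\alpha/4$ and $\max_i|\gamma_i|\le3\sqrt{\ln n}$. Let $L(y,\gamma)$ be the set of records whose names lie in $\Lambda(y,a^*(y))$. By (1), its measure is at most $w=n^{-4}$.

Let $S$ be typical. Each coordinate of $W-\frac1m\sum_ix_i$ is a centered Gaussian with variance at most $1/m+\sigma^2\le2\sigma^2$. Its absolute value exceeds $\alpha/8$ with probability at most $2n^{-6}$. So with probability $1-o(1)$ we have $\|W-\mu\|_\infty\le\alpha/4$ and $\max_i|\gamma_i|\le3\sqrt{\ln n}$.

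On this event $y^*$ meets both conditions in the definition of $\Phi$, and hence so does the returned $y$. The outcome then lies in $\mathcal A$, and at most $s$ entries of $S$ lie in $L(y,\gamma)$.

Lemma 1 now gives $S',S\in\mathcal B$ that agree outside a set $E$ of at most $s$ positions and satisfy
$$P_{S'}\{y\in\mathrm{Good}(S),\ \max_i|\gamma_i|\le3\sqrt{\ln n}\}\ \ge\ p_0:=\frac1{4(m+1)^s}.$$
By averaging, we can fix values $(\gamma_i)_{i\in E}$ with $\sum_{i\in E}\gamma_i^2\le9s\ln n$ such that, conditioned on them, $y\in\mathrm{Good}(S)$ with probability at least $p_0$.

*Step 2: expressing the missing records.* Let $x_i'$ be the vectors of $S'$, and put $v=\sum_{i\in E}\gamma_ix_i'$. Both samples satisfy (c). Together with Cauchy–Schwarz, this gives
$$vv^\top\preceq(9s\ln n)\,\Sigma_{S'}\preceq(27s\ln n)(\Sigma_S+\rho I).$$
Put $\theta=(\Sigma_S+\rho I)^{-1}v$. Evaluating both sides at $\theta$ shows that $v^\top\theta\le27s\ln n$. With $\lambda_i=\langle x_i,\theta\rangle$ and $r=\rho\theta$, we obtain
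$$v=\sum_{i=1}^m\lambda_ix_i+r,\qquad \|\lambda\|_2^2+\frac{\|r\|_2^2}{\rho}=v^\top\theta\le27s\ln n. \tag{3}$$
In particular $|\lambda_i|\le n$. For $i\in E$, round $\lambda_i$ to the nearest multiple $\tilde\lambda_i$ of $1/n$, and absorb the rounding error into $r$. This gives a remainder $\tilde r$ with $\|\tilde r\|_2\le\|r\|_2+\sqrt k$.

*Step 3: comparing the distributions.* Write $\gamma_i=1+g_i$ for $i\notin E$. Under $P_{S'}$, with the weights on $E$ fixed as above,
$$W=\frac1m\Big[\sum_{i\notin E}(1+g_i+\lambda_i)x_i+\sum_{i\in E}\tilde\lambda_ix_i\Big]+\sigma\Big(Z+\frac{\tilde r}{m\sigma}\Big).$$

The proposal $R_S$ chooses this set $E$, these weights $\tilde\lambda_i$, and the names of $S'$ on $E$ with probability at least
$$p_1=\big[(m+1)(2n^2+1)2^b\big]^{-s}.$$
Given those choices, the two procedures pass the same names to $\Phi$. They differ only by a shift of the standard Gaussian vector $((g_i)_{i\notin E},Z)$. By (3), the squared length of this shift is at most
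$$\Delta^2=\|\lambda\|_2^2+\frac{\|\tilde r\|_2^2}{m^2\sigma^2}=O\Big(s\log n+\frac{sk\log^3n}{n^2}\Big).$$

Fact 1 gives $R_S(\mathrm{Good}(S))\ge p_1p_0^2e^{-\Delta^2}$. Since $s=O(\ell/\log n)$ and $b\ge\log n$,
$$-\ln R_S(\mathrm{Good}(S))=O\Big(\frac{\ell b}{\log n}+\frac{k\ell\log^2n}{n^2}\Big)=O(cn).$$
For small $c$, this contradicts $S\in\mathcal B$. □

### B.3 Accuracy

By Section B.1 and Lemma 2, we have $R_S(\mathrm{Good}(S))\ge e^{-\alpha^2m/2000}$ except with probability $O(n^{-2})$. In that case one of the $N$ proposals lies in $\mathrm{Good}(S)$, except with probability $\exp(-e^{\Omega(n)})$. For this proposal $y$, the transcript $(y,a^*(y))$ is a candidate with error at most $3\alpha/4$.

For small $c$, we have $\ln|\mathcal C|\le\ln N+\ell\ln|\Gamma|\le\alpha^2m/400$. The set $\mathcal C$ is independent of $V$. By Hoeffding's inequality, every candidate's score is within $\alpha/16$ of its true error, except with probability
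$$2|\mathcal C|(k+\ell)e^{-\alpha^2m/128}=e^{-\Omega(n)}.$$
By Fact 3, the selected score is within $\alpha/16$ of the minimum, except with probability $|\mathcal C|e^{-\alpha m/32}=e^{-\Omega(n)}$.

The selected transcript therefore has error at most $3\alpha/4+3\alpha/16<\alpha$. The total failure probability is below $1/n$.

### B.4 Exposure

Suppose that $\mathcal C$ is nonempty. Then no name from $S$ is a suspect for the selected transcript, so the guess contains one with probability at most $mn^42^{-h}$. If $\mathcal C$ is empty, the transcript is a fixed string, and this case contributes at most $m2^{-h}$ for the names in $S$.

Now consider a record of $V$. If the mechanism were run with an independent replacement for this record, the guess would contain the original name with probability at most $2^{-h}$. By Fact 3, the actual probability is at most $e\,2^{-h}$. An unused record contributes at most $2^{-h}$.

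The sum of these bounds is at most $n^52^{-h}$.

### B.5 All Decoders at Once

Regard an aggregator as a stochastic matrix from $X^n$ to $\Gamma^{k+\ell}$. Those satisfying property 1 of the theorem form a compact convex set, which does not depend on the decoder. The randomized decoders on $\Gamma^{k+\ell}$ also form a compact convex set.

For the fixed prior $\pi$, the exposure probability is bilinear in the aggregator and the decoder. We have shown that for every decoder, some aggregator in the first set holds it to $n^52^{-h}$. By the minimax theorem, a single aggregator in that set does so for all decoders. □

## C. PROOF OF THEOREM 2

Pad each batch to exactly $k$ queries. In this section put $m=\lfloor n/r\rfloor$, and let $S$ denote the entire sample. Assign a separate group of $m$ records to each round.

Define a distribution $P_S$ by simulating the publisher. Each query receives a *raw answer*, equal to its mean on the current group plus independent $N(0,\sigma^2)$ noise. The simulated publisher is given the nearest point of $\Gamma$. An outcome is the sequence of raw answers, which determines all queries and the guess.

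Let $K_S$ be the event that the guess is not a name in $S$ and every raw answer is within $\alpha/2$ of its group mean. The aggregator samples from $P_S$ conditioned on $K_S$, and releases the rounded answers round by round. If $P_S(K_S)=0$, it answers arbitrarily.

Fix $D$, and define three events.

- $\mathcal A$: every raw answer is within $\alpha/4$ of its true value.
- $\mathrm{Miss}_S$: the guess is not a name in $S$.
- $\mathrm{Err}_S$: some query asked has a group mean more than $\alpha/8$ from its true value.

Without conditioning, each batch is independent of its own group. Hence $\mathbb E_S\,P_S(\mathrm{Err}_S)\le2rke^{-\alpha^2m/32}$.

Call $S$ typical if its names are distinct and $P_S(\mathrm{Err}_S)\le e^{-\alpha^2m/64}$. By Markov's inequality and $m\ge\sqrt n/2$, a sample is atypical with probability at most $\binom n22^{-h}+e^{-\Omega(m)}$. A typical $S$ has $P_S(\mathcal A)\ge1/2$, and at most one of its entries matches any exact guess.

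Put $p=e^{-\alpha^2m/200}$. Let $\mathcal B$ consist of the typical $S$ with $P_S(\mathcal A\cap\mathrm{Miss}_S)<2p$. We claim that $D^n(\mathcal B)\le2n2^{-h}$.

Otherwise, apply Lemma 1 to samples of size $n$, with $s=1$ and $w=2^{-h}$. It gives $S',S\in\mathcal B$, differing in at most one record, such that
$$P_{S'}(\mathcal A\cap\mathrm{Miss}_S)\ge\frac1{4(n+1)}.$$
Given the preceding answers, the changed record affects only one round. There it shifts the mean vector by squared length at most $k/m^2$. The likelihood ratio $dP_{S'}/dP_S$ thus has second moment at most $e^{k/(m^2\sigma^2)}$ under $P_S$. By Cauchy–Schwarz,
$$P_S(\mathcal A\cap\mathrm{Miss}_S)\ge\frac{e^{-k/(m^2\sigma^2)}}{16(n+1)^2}.$$
Since $k/(m^2\sigma^2)=O(cm)$, this exceeds $2p$ for small $c$. This contradiction proves the claim.

Let $S$ be typical and outside $\mathcal B$. The event $K_S$ contains $(\mathcal A\cap\mathrm{Miss}_S)\setminus\mathrm{Err}_S$, so $P_S(K_S)\ge p$. Consequently
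$$P_S(\mathrm{Err}_S\mid K_S)\le e^{-\alpha^2m/64}/p=e^{-\Omega(m)}.$$
On $K_S\setminus\mathrm{Err}_S$ there is no exposure, and each released answer has error at most $\alpha/2+\alpha/8+\alpha/8<\alpha$. The failure probabilities sum to at most $1/n+n^22^{-h}$. □

## D. PROOF OF THEOREM 3

The sampled names $v_1,\dots,v_n$ are distinct except with probability $n^22^{-b}\le1/n$. Condition on distinct names and on the sampled classes. Let $Q'\ge0.99Q$ be the number of unsampled classes, and let $J$ be the set of $t$ for which $\kappa_t$ is unsampled. Put
$$d_t=2y_t-1\in[-1,1],\qquad F(v)=\sum_{t\in J}d_t(\xi_{v,t}-\mu_t).$$

The aggregator's *view* consists of its sample and its coins. It determines $J$ and $y$. For $t\in J$, it contains no bits of column $t$ other than the $n$ sampled ones.

### D.1 Some Sampled Name Has a Large Score

The following three statements hold with probability $1-o(1)$:
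$$\sum_t|\mu_t-p_t|\le kn^{-5/4},\qquad k-|J|\le\big(\tfrac1{100}+o(1)\big)k,$$
$$\sum_t\Big[(2p_t-1)^2-\tfrac12|2p_t-1|\Big]\ge\big(\tfrac1{12}-o(1)\big)k.$$
The first follows from Markov's inequality and $\mathbb E|\mu_t-p_t|\le2^{-b/2}\le n^{-3/2}$. The others follow from Hoeffding's inequality.

If the answers are $1/4$-accurate, then $|d_t-(2p_t-1)|\le\frac12+2|\mu_t-p_t|$. Together with the three statements, this gives
$$\sum_{t\in J}d_t(2p_t-1)\ge\big(\tfrac1{12}-\tfrac1{100}-o(1)\big)k. \tag{4}$$

Let $N_t=\sum_i\xi_{v_i,t}$. Given the view, the biases $p_t$ for $t\in J$ are independent, with laws $\mathrm{Beta}(N_t+1,\,n-N_t+1)$. So the variables
$$G_t=N_t+1-(n+2)p_t$$
are conditionally independent, with mean zero and variance at most $(n+2)/4$. By Chebyshev's inequality, $|\sum_{t\in J}d_tG_t|\le n\sqrt k=o(k)$ with probability $1-o(1)$.

Now use the identity $\sum_i(\xi_{v_i,t}-p_t)=G_t+(2p_t-1)$. Replacing $p_t$ by $\mu_t$ on the left changes the sum over $t$ by at most $n\cdot kn^{-5/4}=o(k)$. Thus (4) implies $\sum_iF(v_i)\ge k/16$. Except with probability $o(1)$, accuracy therefore forces
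$$\max_iF(v_i)/Q'\ge T. \tag{5}$$

### D.2 Unsampled Names Have Small Scores

Condition on the view and on the biases. For an unsampled name $v$, the bits $(\xi_{v,t})_{t\in J}$ are independent with means $p_t$. By Hoeffding's inequality,
$$\Pr\Big[\sum_{t\in J}d_t(\xi_{v,t}-p_t)>\sqrt{kb}\Big]\le e^{-2b}.$$
Take a union bound over the $2^b$ names. With probability $1-o(1)$, every unsampled name has $F(v)\le\sqrt{kb}+kn^{-5/4}=o(k/n)$, and hence
$$F(v)/Q'\le T/4. \tag{6}$$

### D.3 The Population Agrees on the Scores

Condition on the view and on all the bits $\xi$. The classes $(\kappa_t)_{t\in J}$ are then independent and uniform among the $Q'$ unsampled classes.

For an unsampled class $j$, the score $F_j(v)$ is a sum of independent terms of absolute value at most one. Its mean is $F(v)/Q'$ and its variance is at most $k/Q'$. Since $\zeta\le k/Q'$, Bernstein's inequality gives
$$\Pr\big[|F_j(v)-F(v)/Q'|>\zeta\big]\le2\exp\Big(-\frac{\zeta^2Q'}{4k}\Big)\le2\exp\Big(-\frac{k}{10^7n^3b^2}\Big)=2e^{-10b}.$$
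There are at most $2^bQ$ pairs $(v,j)$. So with probability $1-o(1)$,
$$|F_j(v)-F(v)/Q'|\le\zeta\quad\text{for all names }v\text{ and all unsampled classes }j. \tag{7}$$

### D.4 The Follow-ups Spell Out a Name

Assume (5), (6), (7) and accuracy. For a prefix $\omega$, let $f(\omega)$ be the maximum of $F(v)/Q'$ over names that extend $\omega$. We show by induction that the publisher's prefix of length $i$ satisfies $f(\omega)\ge T-2i\zeta$. The case $i=0$ is (5).

Suppose that the answer to (2) is at least $1/2$. Then at least a quarter of the classes satisfy (2), so some unsampled class does. By (7), $f(\omega0)\ge T-(2i+2)\zeta$.

Suppose instead that the answer is below $1/2$. If $f(\omega0)\ge T-2i\zeta$, then by (7) every unsampled class would satisfy (2), and the answer would be at least $0.99-0.25$. So $f(\omega0)<T-2i\zeta$, and therefore $f(\omega1)=f(\omega)\ge T-2i\zeta$.

After $b$ steps, the guess $v$ has $F(v)/Q'\ge T-2b\zeta=3T/4$. By (6), it is a sampled name. □
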